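\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4}
\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ot}{\otimes}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Self-Correcting Algorithms for the Clifford Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given oracle access to a unitary $U$ and its inverse, where $U$ is close on average to an unknown gate $C$ in level $k$ of the Clifford hierarchy, we show how to apply $C$ itself to any input with a number of queries independent of the number of qubits.  This works up to exactly half the minimum distance of the level, which is the angle $\pi/2^{k+1}$.  At a margin $\gamma$ inside this radius we reach diamond-norm error $\delta$ with $O(\gamma^{-1}\log(1/\delta))$ queries, uniformly in $k$, and we prove this optimal for small $\gamma$ and $\delta$.  Arbitrary noisy channels can be corrected up to the same radius with polylogarithmically many queries in $1/\delta$.  We also give an algorithm for estimating the distance to the hierarchy inside this radius, and determine the list-decoding radius of every level.
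\end{abstract}

\maketitle

\section{Introduction}

A faulty program can sometimes be repaired without finding out what it computes.  If a Boolean function on $n$ bits agrees with a polynomial of degree $k$ on almost all inputs, then the polynomial can be evaluated on \emph{any} input with a number of calls to the function that does not depend on $n$ \cite{BLR,AKKLR}.  This is known as self-correction.  Together with learning and testing, it is one of the basic things one can do with a black box that is close to a structured object.

For quantum gates, the part of low-degree polynomials is played by the Clifford, or Gottesman-Chuang, hierarchy $\cC_k$ \cite{GC}.  Low \cite{Low} showed that an $n$-qubit gate $C\in\cC_k$ can be learnt with $O_k(n^{k-1})$ queries to $C$ and $C^\dagger$.  He showed that $C$ can still be found when the oracle is only close to it in normalised 2-norm, and gave a test for the Clifford group $\cC_2$.  Both learning \cite{Chang,Dutt,Marton} and testing \cite{Wang,Hinsche,Bao} have since been studied extensively.  Here we ask about the remaining task: \emph{can a faulty black box be used to apply the ideal gate, without learning it?}

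The classical method does not carry over.  It ends with a majority vote over repeated trials, whereas a quantum input can be used only once.  It also combines codewords using the group law, and $\cC_k$ is not a group for $k>2$.  One can always learn $C$ first, but this takes $\Omega_k(n^{k-1})$ queries, by the counting argument of \cite{Low} applied to the diagonal gates in $\cC_k$.  We know of no earlier method that avoids a dependence on $n$ for any $k\ge2$.

We show that every level can be self-corrected.  Measure distance by the angle $\theta(U,C)=\arccos|2^{-n}\tr C^\dagger U|$.  The minimum distance of $\cC_k$ is exactly $\pi/2^k$, so correction makes sense only below the radius $\theta_k=\pi/2^{k+1}$.  Our main result (Theorem \ref{thm:main}) is that, whenever $\theta(U,C)\le\theta_k-\gamma$,
\[
O\left(\frac1\gamma\log\frac1\delta\right)
\]
queries suffice to apply $C$ with worst-case error $\delta$.  The constant depends on neither $n$ nor $k$, and the algorithm is time efficient.  For $\gamma\le\theta_k/2$ and small $\delta$, a matching lower bound holds already for rotations of one qubit about a known axis.  So repairing an arbitrary gate of the hierarchy costs no more than rounding a single angle.

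We also give a simpler algorithm that corrects arbitrary noisy channels up to the same radius, at a higher cost that is still independent of $n$.  For example, channels with entanglement fidelity $0.86$ to an unknown Clifford and to its inverse can be turned into an arbitrarily accurate implementation of that Clifford.

Our results can be compared with several other ways of improving a gate.  The methods of \cite{Das,Dalzell} purify Clifford circuits and diagonal gates of the hierarchy, but are told the ideal gate.  Those of \cite{Lee,Niwa} treat arbitrary unknown unitaries, and so cannot remove a systematic unitary error, since $U$ is then itself a valid target.  The polynomial-time `self-correction' of Cliffords in \cite{Marton} tolerates much larger errors than ours, but it is a learning algorithm, with a query count that grows with $n$.  De Hart and Jeffery \cite{dHJ} purify an approximate unitary when given an exact device for copying its columns, and ask what other conditions allow purification.  Membership of $\cC_k$ is such a condition, and it needs no extra device.

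Our algorithms use Low's idea of descending the hierarchy by conjugating Paulis.  The optimal one also uses the transducers of Belovs, Jeffery and Yolcu \cite{BJY}, a walk on a half-line modelled on the purifier of Belovs and Jeffery \cite{BJ}, and a high-precision implementation of transducers in the spirit of An et al.~\cite{An}.  The new ingredients are a recursion that rebuilds $C$ coherently from $U$, and a stability estimate that lets us nest it $k+1$ times without losing a constant factor at each level.

Section \ref{sec:defs} contains the definitions and the minimum distance.  We correct noisy channels in Section \ref{sec:channels}, and give the optimal algorithm for unitaries and the lower bounds in Section \ref{sec:unitaries}.  Section \ref{sec:further} treats distance estimation and list decoding, and Section \ref{sec:conclusions} lists open problems.  The proofs of the technical lemmas are in the appendices.

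\section{The Clifford Hierarchy and its Minimum Distance}
\label{sec:defs}

Let $\cH$ be the space of $n$ qubits, $\tau(A)=2^{-n}\tr A$ the normalised trace and $\|\cdot\|$ the operator norm.  The Pauli matrices are $\sigma_p$ with $p\in\{I,x,y,z\}^n$, and $\E_p$ is the uniform average over them.  We write $\ket{A}=(A\ot I)\ket{\psi}$, where $\ket\psi=2^{-n/2}\sum_i\ket{ii}$, so that $\langle A|B\rangle=\tau(A^\dagger B)$.  For a unitary $U$ we use the abbreviation
\[
U_p:=U\sigma_pU^\dagger .
\]
This is a Hermitian unitary.

\begin{definition}[The Clifford hierarchy \cite{GC}]
$\cC_1$ consists of the Pauli matrices multiplied by arbitrary phases.  For $k\ge2$, $\cC_k$ consists of the unitaries $C$ with $C_p\in\cC_{k-1}$ for all $p$.
\end{definition}

Next we fix the two notions of error: an average-case one for the oracle and a worst-case one for the output.

\begin{definition}
For unitaries $U$ and $C$, and for a channel $\Lambda$ with Choi state $\rho_\Lambda=(\Lambda\ot\mathrm{id})(\ket\psi\bra\psi)$,
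\[
\theta(U,C):=\arccos|\tau(C^\dagger U)|,\qquad \theta(\Lambda,C):=\arccos\sqrt{\bra{C}\rho_\Lambda\ket{C}} .
\]
An algorithm \emph{implements $C$ with error $\delta$} if the channel it applies to its input differs from conjugation by $C$ by at most $2\delta$ in diamond norm.
\end{definition}

Thus $\theta$ is the Bures angle between Choi states, and it obeys the triangle inequality.  The distance $D$ of \cite{Low} is $\sin\theta$.  Throughout, $\theta_k=\pi/2^{k+1}$, $0<\gamma\le\theta_k$ and $0<\delta<1/2$.  The algorithms know $k$, $\gamma$ and $\delta$, and all their gates other than the oracles are perfect.

We will move between adjacent levels using the following lemma.  The first part goes down the hierarchy and the second comes back up.

\begin{lemma}
\label{lem:basic}
For any unitaries $U$ and $C$,
\begin{align}
\tau(C_pU_p)&\ge\cos 2\theta(U,C)\quad\text{for all }p, \label{eq:down}\\
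\E_p\,C_pU\sigma_p&=\tau(C^\dagger U)\,C. \label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Write $C^\dagger U=\sum_qa_q\sigma_q$, so that $\sum_q|a_q|^2=1$ and $|a_I|=\cos\theta(U,C)$.  Then $\tau(C_pU_p)=\sum_q\pm|a_q|^2$, with a plus sign when $\sigma_q$ commutes with $\sigma_p$.  This is at least $2|a_I|^2-1$.  For \eqref{eq:up}, note that $C_pU\sigma_p=C\sigma_p(C^\dagger U)\sigma_p$ and that $\E_p\,\sigma_pA\sigma_p=\tau(A)I$ for any $A$.
\end{proof}

This gives the sharp form of the separation lemmas of \cite{Low,Bao}.

\begin{lemma}
\label{lem:distance}
The least angle between two elements of $\cC_k$ that are not proportional is $2\theta_k$.  It is attained by $I$ and $e^{2i\theta_k\sigma_q}$ for any $\sigma_q\ne I$.
\end{lemma}

The proof is in Appendix \ref{app:misc}.  The rotation $e^{i\theta_k\sigma_q}$ is at angle $\theta_k$ from both of these gates, so no algorithm can correct at radius $\theta_k$ with arbitrarily small error.

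\section{Correcting Noisy Channels}
\label{sec:channels}

We begin with the simpler algorithm, which shows why no dependence on $n$ is needed.  Gottesman and Chuang \cite{GC} implement a known gate $C$ by preparing $\ket C$ through measurements, teleporting through it and applying a correction from the level below.  In our setting the observables to be measured are available only as channels, so their signs are lost.  We therefore compare noisy copies of $\ket C$ with each other, and take the vote before touching the input.

\begin{theorem}
\label{thm:channels}
Given oracle access to channels $\Lambda$ and $\Lambda'$ such that $\theta(\Lambda,C)$ and $\theta(\Lambda',C^\dagger)$ are at most $\theta_k-\gamma$ for an unknown $C\in\cC_k$, we can implement $C$ with error $\delta$ using $O_k(\gamma^{-2}\log^{2k-1}(1/\delta))$ queries.
\end{theorem}
\begin{proof}
We use induction on $k$.  For $k=1$, measure $\rho_\Lambda$ in the basis $\ket{\sigma_q}$, as in \cite{QBF}.  The label of $C$ appears with probability at least $\cos^2(\pi/4-\gamma)=(1+\sin2\gamma)/2$, so the majority of $O(\gamma^{-2}\log(1/\delta))$ trials finds it.

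Let $k\ge2$, and let $\Lambda_p$ be the channel that applies $\Lambda'$, then $\sigma_p$, then $\Lambda$.  Replacing $\Lambda'$ by $C^\dagger$ moves the Choi state of $\Lambda_p$ by an angle of at most $\theta(\Lambda',C^\dagger)$, by monotonicity of the fidelity.  Replacing $\Lambda$ by $C$ then moves it by exactly $\theta(\Lambda,C)$, because the preceding unitary can be transferred to the reference system.  Hence $\theta(\Lambda_p,C_p)\le\theta_{k-1}-2\gamma$.  Since $C_p=C_p^\dagger$, the inductive hypothesis implements $C_p$ from the pair $(\Lambda_p,\Lambda_p)$.  Assume for the moment that it does so exactly.

Let $M_p=C_p\ot\sigma_p^T$.  The orthonormal basis $\ket{C\sigma_q}$ diagonalises every $M_p$, with eigenvalue $+1$ or $-1$ according to whether $\sigma_p$ and $\sigma_q$ commute.  Since $M_p^2=I$, we can apply a controlled $M_p\ot M_p$ to two registers with two uncontrolled uses of $C_p$: apply $M_p$ to the first register, then a controlled swap, and repeat both steps.  So we can measure $M_p\ot M_p$.  The algorithm is as follows.
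\begin{enumerate}
\item Prepare $t$ copies of $\rho_\Lambda$ and choose $t$ independent random labels $p$.
\item For each of these $p$ and each $j\ge2$, measure $M_p\ot M_p$ on copies $1$ and $j$.  This gives copy $j$ a string of $t$ signs.  Give copy $1$ the all-plus string, and keep a copy whose string is most frequent.
\item Teleport the input $\xi$ through this copy.  If the copy is $\ket C$, the result is $C\sigma_p\xi=C_pC\xi$ for a known $p$.  Apply $C_p$.
\end{enumerate}

To find the fidelity of the kept copy with $\ket C$, we may first measure every copy in the basis $\ket{C\sigma_q}$, since this commutes with step 2.  Each copy independently has label $I$ with probability at least $\cos^2(\pi/8)>0.85$.  Two copies with different labels receive the same string with probability $2^{-t}$.  So the kept copy has label $I$ except with probability $e^{-\Omega(t)}+t2^{-t}$.  For some $t=O(\log(1/\delta))$ it is therefore within trace distance $\delta/2$ of $\ket C$.

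There are at most $2t^2$ uses of gates $C_p$, and we implement each with error $\delta/4t^2$.  The number of queries satisfies $T_k(\gamma,\delta)\le t+4t^2\,T_{k-1}(2\gamma,\delta/4t^2)$, which gives the stated bound.
\end{proof}

\section{Correcting Unitaries Optimally}
\label{sec:unitaries}

When the faulty gate is unitary, as in \cite{Low}, we can do much better.

\begin{theorem}
\label{thm:main}
Given oracle access to $U$ and $U^\dagger$ such that $\theta(U,C)\le\theta_k-\gamma$ for an unknown $C\in\cC_k$, we can implement $C$ with error $\delta$ using
\[
Q=O\left(\frac1\gamma\log\frac1\delta\right)
\]
queries and $nQ^{O(1)}$ two-qubit gates.  The implied constants are absolute, and the queries need not be controlled.
\end{theorem}

The idea is to read \eqref{eq:up} as an algorithm.  If we can apply $C_p$ in superposition over $p$, then one more query applies $C$ with amplitude $\cos\theta(U,C)$, and it remains to amplify this unknown amplitude to $1$.  Doing so with ordinary circuits would cost a factor $\log(1/\delta)$ at every level.  Instead we amplify exactly, using circuits with feedback, and convert to an ordinary circuit once at the end.

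\subsection{Networks}

We use the following form of the transducers of \cite{BJY}.

\begin{definition}
A \emph{wiring} with public space $\cM$ and private space $\cL$ is a unitary on $\cM\oplus\cL$ of the form
\[
S=\begin{pmatrix}0&B\\A&J\end{pmatrix}.
\]
For an operator $O$ on $\cL$ with $I-JO$ invertible, let $S[O]:=BO(I-JO)^{-1}A$.  A \emph{network} on $\cM$ is a function $F(z)=S[zO_U]$ of a complex variable $|z|<1$, where $S$ does not depend on $U$ and $O_U$ is a direct sum of copies of $U$ and $U^\dagger$.
\end{definition}

The variable $z$ counts queries: the coefficient of $z^m$ collects the paths that leave the network after $m$ of them.  The spaces may be infinite dimensional for now.  The functions $zU$ and $zU^\dagger$ are networks, and others can be built from them.

\begin{lemma}
\label{lem:closure}
Every network satisfies $\|F(z)\|\le|z|$.  Networks are closed under direct sums, products, multiplication by fixed unitaries, and the substitution $F\mapsto S[F]$ into a fixed wiring $S$.  The wiring of a product or substitution can be applied with $O(1)$ controlled uses of the constituent wirings and their inverses.
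\end{lemma}

The proof is in Appendix \ref{app:misc}.  The operation we want to apply is $F(1)$.  Its cost is governed by how far $F$ continues past $z=1$.

\begin{lemma}
\label{lem:compile}
Let $F$ be a network on $\cH$ and $0<\rho\le1/4$.  Suppose that $F$ extends holomorphically to the disc $|z-1|<2\rho$, that $\|F\|\le2$ there, and that $F(1)$ is unitary.  Then for some $N=O(\rho^{-1}\log(1/\delta))$ there is a unitary circuit, with $O(N)$ controlled uses of $S^{\pm1}$ and $U^{\pm1}$, that maps $\ket0\xi$ to within $\delta$ of $\ket0F(1)\xi$ for every unit vector $\xi$.  The same holds if $S$ is replaced by the wiring of any network that agrees with $F$ modulo $z^N$.
\end{lemma}

An et al.~\cite{An} prove a similar statement assuming a bound on the resolvent over the whole private space.  Our hypothesis involves only the public action, which is what our induction controls.  The proof is in Appendix \ref{app:compile}.

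\subsection{Exact Amplification}

Suppose $\cH$ is a subspace of $\cM$, with projector $\Pi$.  The \emph{chain} is a wiring with public space $\cH$ and private space $\bigoplus_{j\ge1}\ket j\ot\cM$.  Put $\Pi_j=I-\Pi$ for odd $j$ and $\Pi_j=\Pi$ for even $j$, and let
\[
E\xi=\ket1\ot\xi\quad(\xi\in\cH),\qquad
J=\sum_{j\ge1}\bigl(\ket{j+1}\bra j-\ket j\bra{j+1}\bigr)\ot\Pi_j .
\]
Then $J^\dagger=-J$, $JE=0$ and $J^\dagger J=I-EE^\dagger$, so taking $A=E$ and $B=E^\dagger$ gives a wiring.  For operators $X$ and $Y$ on $\cM$, define
\[
\Phi(X,Y):=E^\dagger O(I-JO)^{-1}E,\qquad O=X\oplus Y\oplus X\oplus Y\oplus\cdots .
\]
This is a version of the walk of \cite{BJ} that acts on an unknown input state.  See \cite{ARZ} for another exact amplifier.

We need to know how the chain responds to errors in $X$ and $Y$.  A direct estimate in operator norm has second-order terms that build up over $k$ levels, so we use a relative error instead.

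\begin{definition}
For a unitary $W$ and $0\le\kappa<1$, write $X\approx_\kappa W$ if $\|(X-W)v\|\le\kappa\|(X+W)v\|$ for all $v$.
\end{definition}

This relation is preserved by direct sums, and by multiplying $X$ and $W$ by the same unitary on either side.  It implies $\|X-W\|\le2\kappa/(1-\kappa)$.

\begin{lemma}
\label{lem:scalar}
If $X\approx_\kappa W$, and $w$ is a scalar with $\kappa,|w-1|\le1/2$, then $\|(wX-W)v\|\le(\kappa+|w-1|)\|(wX+W)v\|$ for all $v$.
\end{lemma}
\begin{proof}
Let $a=(X+W)v$, $b=(X-W)v$ and $\omega=(w-1)/(w+1)$, so that $|\omega|\le\frac23|w-1|\le\frac13$.  The two vectors to be compared are $\frac{w+1}2(b+\omega a)$ and $\frac{w+1}2(a+\omega b)$.  The ratio of their norms is at most $(\kappa+|\omega|)/(1-\kappa|\omega|)\le\kappa+\frac32|\omega|$.
\end{proof}

The main estimate is the following.

\begin{lemma}
\label{lem:chain}
Let $0\le\alpha<\pi/2$, and let $W$ be a unitary on $\cM$ with $\Pi W\xi=cC\xi$ for all $\xi\in\cH$, where $C$ is a unitary on $\cH$ and $c\ge\cos\alpha$.  Suppose that $X\approx_\kappa W$ and $Y\approx_\kappa W^\dagger$ with $\kappa\le\frac14\cos\alpha$.  Then $\Phi(X,Y)$ is defined, and
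\[
\Phi(X,Y)\approx_{\kappa'}C,\qquad \kappa'=\frac{\kappa}{\cos\alpha-2\kappa\sin\alpha}.
\]
In particular, $\Phi(W,W^\dagger)=C$.
\end{lemma}

The proof is in Appendix \ref{app:chain}.  What matters is that $\kappa'/\kappa$ tends to $1$ as $\alpha\to0$.  The angles double from each level to the next, so only the last few levels cost anything.

\subsection{The Correction Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=\theta_k-\gamma$ and $\alpha_i=2^ir$, and choose the phase of $C$ so that $\tau(C^\dagger U)>0$.  For a string $\bp=p_1\ldots p_i$ of Pauli labels, define $U_\bp$ by $U_\emptyset=U$ and $U_{\bp p}=(U_\bp)_p$, and define $C_\bp$ in the same way.  Then $U_\bp$ is a product of known Paulis and $2^i$ queries, so $z^{2^i}U_\bp$ and $z^{2^i}U_\bp^\dagger$ are networks.  Repeated use of \eqref{eq:down} gives
\begin{equation}
\tau(C_\bp^\dagger U_\bp)\ge\cos\alpha_i>0\qquad(|\bp|=i\le k).
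\label{eq:overlap}
\end{equation}
At depth $k-1$ we have $C_\bp\in\cC_1$.  Hence $C_\bp=\pm\sigma_{p_k}$ at depth $k$, and at depth $k+1$ the gate $C_\bp=\sigma_{p_k}\sigma_{p_{k+1}}\sigma_{p_k}$ is known.  We start from there and work back to $C$.

Let $\cM=\mathbb{C}^{4^n}\ot\cH$, and identify $\cH$ with the subspace in which the first register holds the uniform superposition of labels.  Set $F_\bp=\sigma_{p_k}\sigma_{p_{k+1}}\sigma_{p_k}$ for $|\bp|=k+1$.  For $|\bp|=i\le k$, set
\begin{align*}
X_\bp(z)&=z^{2^i}\sum_p\ket p\bra p\ot F_{\bp p}(z)\,U_\bp\,\sigma_p,\\
Y_\bp(z)&=z^{2^i}\sum_p\ket p\bra p\ot\sigma_p\,U_\bp^\dagger\,F_{\bp p}(z),\\
F_\bp(z)&=\Phi\bigl(X_\bp(z),Y_\bp(z)\bigr).
\end{align*}
These are networks by Lemma \ref{lem:closure}.  We compare $X_\bp$ with the unitary
\[
W_\bp=\sum_p\ket p\bra p\ot C_{\bp p}\,U_\bp\,\sigma_p ,
\]
and, since $C_{\bp p}$ is Hermitian, $Y_\bp$ with $W_\bp^\dagger$.  By \eqref{eq:up}, $\Pi W_\bp\xi=\tau(C_\bp^\dagger U_\bp)C_\bp\xi$ for $\xi\in\cH$.  By \eqref{eq:overlap}, Lemma \ref{lem:chain} therefore applies to $W_\bp$ and $C_\bp$ with $\alpha=\alpha_i$.

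We now show that $F_\emptyset$ extends to the disc $|z-1|<\gamma/1000$.  On this disc $|z^{2^i}-1|\le\eta_i:=2^{i+1}\gamma/1000$ for $i\le k$.  Since $\cos\alpha_k=\sin(2^k\gamma)\ge2^{k+1}\gamma/\pi$, we have
\[
\sum_{i<k}\eta_i\le\eta_k\le\frac{\pi}{1000}\cos\alpha_k .
\]
Define $\kappa_k=2\pi/1000$, and $\kappa_i=e^{\alpha_i}(\kappa_{i+1}+\eta_i)$ for $i<k$.  As $\sum_{i<k}\alpha_i<\pi/2$, all these numbers satisfy
\[
\kappa_i\le e^{\pi/2}\,\frac{3\pi}{1000}<\frac1{20}.
\]
We claim that, on the disc, $F_\bp(z)$ is defined and $F_\bp(z)\approx_{\kappa_i}C_\bp$ whenever $|\bp|=i\le k$.

For $i=k$, Lemma \ref{lem:scalar} gives $X_\bp\approx_{\eta_k}W_\bp$ and $Y_\bp\approx_{\eta_k}W_\bp^\dagger$.  Lemma \ref{lem:chain} then gives the claim, because $\kappa'\le2\eta_k/\cos\alpha_k\le\kappa_k$.

For $i<k$, the claim at depth $i+1$ and Lemma \ref{lem:scalar} give $X_\bp\approx_\kappa W_\bp$ and $Y_\bp\approx_\kappa W_\bp^\dagger$, with $\kappa=\kappa_{i+1}+\eta_i<1/20$.  Here $\alpha_i\le\pi/4$, so Lemma \ref{lem:chain} applies.  On $[0,\pi/4]$ we have $\cos\alpha-\frac1{10}\sin\alpha\ge e^{-\alpha}$, since the difference is concave and is non-negative at both ends.  So $\kappa'\le e^{\alpha_i}\kappa=\kappa_i$, which proves the claim.

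All the inverses in the recursion thus exist on the union of this disc and the open unit disc, so $F_\emptyset$ is holomorphic there.  The claim also gives $\|F_\emptyset\|\le2$.  At $z=1$ the same induction runs with $\kappa=0$ and gives $F_\emptyset(1)=C$.  Lemma \ref{lem:compile} with $\rho=\gamma/2000$ now implements $C$ with $O(N)$ controlled queries, where $N=O(\gamma^{-1}\log(1/\delta))$.

To make the circuit finite, cut every chain after site $N$, replacing the terms $j\ge N$ of $J$ by $\ket N\bra N\ot\Pi_N$.  This is again a wiring.  In the expansion $\Phi=\sum_mE^\dagger O(JO)^mE$, terms with fewer than $N$ factors of $O$ never reach site $N$, and each factor of $O$ is divisible by $z$.  By induction on the depth, $F_\emptyset$ is unchanged modulo $z^N$, which is all that Lemma \ref{lem:compile} requires.

To count gates, store the site and the Pauli label of each depth in registers.  The summands of each direct sum are then applied together, by one circuit whose Pauli gates are controlled by the labels.  By Lemma \ref{lem:closure}, the wiring at depth $i$ uses $O(1)$ controlled calls to the wiring at depth $i+1$ and its inverse, and $2^{O(k)}(n+\log N)$ other gates.  Since $2^k\le2/\gamma$, the total is $nN^{O(1)}$.

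Finally we remove the controls by a standard device (see \cite{TW}).  Keep $n$ spare qubits, initially maximally mixed.  Use controlled swaps to direct each query to the data if the control is on, and to the spare qubits otherwise.  We may regard the spare qubits as holding a random eigenvector of $U$.  If its eigenvalue is $\lambda$, then up to a global phase we have run the algorithm with controlled queries to $\bar\lambda U$.  This unitary satisfies the same promise with the same target channel.
\end{proof}

\subsection{Optimality}

Both of the following lower bounds allow controlled queries.  The first matches Theorem \ref{thm:main} up to an absolute constant.  It resembles the small-error bound for phase estimation in \cite{MdW}.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $b$ such that, for all $n,k\ge1$, $\gamma\le\theta_k/2$ and $\delta\le2^{-bk}$, the task in Theorem \ref{thm:main} requires $\Omega(\gamma^{-1}\log(1/\delta))$ queries.
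\end{theorem}
\begin{proof}
Let $r=\theta_k-\gamma\ge\gamma$, and let $U=e^{i\phi\sigma_z}$ act on the first qubit.  Run a $Q$-query algorithm on the input $\ket+\ket{0\ldots0}$, and let $P(\phi)$ be the probability that the first output qubit is found in the state $\ket-$.  This is a trigonometric polynomial of degree at most $2Q$, with $0\le P\le1$ for real $\phi$.  For $\phi\in[r-2\gamma,r]$ the target is $I$, so $P\le\delta$.  At $\phi_0=r+2\gamma=2\theta_k-r$ the target is $e^{2i\theta_k\sigma_z}$, so $P(\phi_0)\ge\sin^2(2\theta_k)-\delta\ge4^{-k}$, provided $b\ge2$.

For non-real $\phi$, let $\pi\omega(\phi)$ be the angle that $[r-2\gamma,r]$ subtends at $\phi$.  The two-constants theorem \cite{Ransford} says that a bounded holomorphic function on the upper or lower half-plane, with modulus at most $1$ on the real line and at most $\delta$ on this interval, has modulus at most $\delta^{\omega(\phi)}$.  Applying it to $e^{\pm2iQ\phi}P(\phi)$ gives
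\[
\log|P(\phi)|\le2Q|\Im\phi|-\omega(\phi)\log(1/\delta).
\]
Average this over the circle $|\phi-\phi_0|=3\gamma$.  By scale invariance, the mean of $\omega$ is an absolute constant $\omega_0>0$.  Since $\log|P|$ is subharmonic,
\[
-k\log4\le\log P(\phi_0)\le6Q\gamma-\omega_0\log(1/\delta).
\]
Taking $b=4/\omega_0$ gives $Q\ge\omega_0\log(1/\delta)/(12\gamma)$.
\end{proof}

At radius $\theta_k/2$ and constant error, Theorem \ref{thm:main} uses $O(2^k)$ queries.  This is also optimal, even if the radius is made much smaller.

\begin{lemma}
For any radius $r>0$, any $\delta<1/2$ and all sufficiently large $n$, correcting $\cC_k$ requires at least $2^k-1$ queries.
\end{lemma}
\begin{proof}
Let $f$ be a uniformly random polynomial of degree at most $k$ on $\mathbb{F}_2^n$, and let $C=\sum_x(-1)^{f(x)}\ket x\bra x$.  Then $C\in\cC_k$, because taking differences lowers the degree.  Let $U$ be $C$ with its entry at $x=0$ set to $1$, so that $\cos\theta(U,C)\ge1-2^{1-n}$.

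Fix $e\ne0$, run a $Q$-query algorithm on $(\ket0+\ket e)/\sqrt2$, and measure $\ket0\bra e+\ket e\bra0$.  The expected outcome has sign $(-1)^{f(0)+f(e)}$.  It is also a polynomial of degree at most $2Q$ in the values $(-1)^{f(x)}$ with $x\ne0$.  Any $2^{k+1}-1$ values of $f$ are independent and uniform, since the dual Reed-Muller code has distance $2^{k+1}$.  So if $2Q+2<2^{k+1}$, every monomial is uncorrelated with $(-1)^{f(0)+f(e)}$, a contradiction.
\end{proof}

\section{Distance Estimation and List Decoding}
\label{sec:further}

A corrector lets us compare $U$ with the ideal gate directly, while knowing neither.

\begin{theorem}
\label{thm:estimate}
Under the promise of Theorem \ref{thm:main}, and for $0<\epsilon<1/2$, the angle from $U$ to $\cC_k$ can be estimated to within $\pm\epsilon$, with probability at least $2/3$, using $O\bigl(\frac1{\gamma\epsilon}\log\frac1\epsilon\bigr)$ queries.
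\end{theorem}
\begin{proof}
By Lemma \ref{lem:distance} the required angle is $\theta(U,C)$, which is the angle between $\ket{C^\dagger U}$ and $\ket\psi$.  Amplitude estimation \cite{BHMT} finds it to within $\pm\epsilon$, with probability at least $8/\pi^2$, from $O(1/\epsilon)$ controlled uses of $C^\dagger U$ and its inverse.  Replace each $C^{\pm1}$ by the unitary circuit constructed above or its inverse, taking $\delta$ to be a small multiple of $\epsilon$.  Then remove the controls from the whole algorithm as before.
\end{proof}

The Clifford test of \cite{Low} assumes $D(U,C)\le1/3<\sin\theta_2$, so Theorem \ref{thm:estimate} applies under its promise.  The tests of \cite{Wang,Hinsche,Bao} need no such promise, but they stop at the third level and do not estimate the distance to arbitrary additive precision.

Beyond the radius $\theta_k$ the nearby gate need not be unique.  However, \eqref{eq:up} shows that the number of candidates stays bounded all the way to the minimum distance.  The analogous fact for binary Reed-Muller codes is due to Gopalan, Klivans and Zuckerman \cite{GKZ}.  Our proof borrows from \cite{KLP} the idea of recovering a codeword from a few of its derivatives.

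\begin{theorem}
Let $L_k(r)$ be the largest number of elements of $\cC_k$, up to phase, within angle $r$ of one unitary.  If $r<2\theta_k$ then $L_k(r)\le\bigl(2/\cos^2(2^{k-1}r)\bigr)^{3^{k-1}}$ for all $n$, whereas $L_k(2\theta_k)\ge4^n$.
\end{theorem}
\begin{proof}
The lower bound comes from the gates in Lemma \ref{lem:distance}.  Orthogonality of the Paulis gives $L_1(r)\le1/\cos^2r$.  So it suffices to prove $L_k(r)\le4L_{k-1}(2r)^3$ for $k\ge2$.

Suppose $\theta(U,C)\le r$, and write $C^\dagger U=\sum_qa_q\sigma_q$.  Choose three independent random labels $p$ and, starting from $A=U$, apply the three maps $A\mapsto(A+C_pA\sigma_p)/2$.  The result is $A=C\sum_qa_q\sigma_q$, with the sum restricted to those $\sigma_q$ that commute with all three Paulis.  The angle $\beta$ between the lines through $\ket A$ and $\ket C$ therefore satisfies
\[
\E\tan^2\beta\le\tfrac18\tan^2r\le\tfrac34\tan^2\theta_k ,
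\]
where we used $\tan2\theta_k\le(1+\sqrt2)\tan\theta_k$.  So $\beta<\theta_k$ with probability at least $1/4$, and in that case $A$ determines $C$ up to phase, by Lemma \ref{lem:distance}.

Fix three labels for which this happens for at least a quarter of the list.  The matrix $A$ is determined by $U$ and the three gates $C_p$.  By \eqref{eq:down}, each $C_p$ is within angle $2r$ of $U_p$, and its phase is fixed by $\tau(C_p^\dagger U_p)>0$.  So there are at most $L_{k-1}(2r)^3$ possibilities for $A$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusions}

We have shown that every level of the Clifford hierarchy can be self-corrected up to half its minimum distance, at a query cost independent of the number of qubits.  For unitary oracles the cost is $\Theta(\gamma^{-1}\log(1/\delta))$ in the range of Theorem \ref{thm:lower}.  The algorithms use only the recursive definition of $\cC_k$, and need no classification of its elements.

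For noisy channels our radius is optimal, but we do not know the optimal cost.  In particular, we do not know whether a single power of $\log(1/\delta)$ is enough.  For unitaries, the joint dependence on $\gamma$ and $\delta$ remains open when $k$ is large and $\delta>2^{-bk}$.

Both algorithms also query an inverse, exact or approximate, in order to descend the hierarchy.  Which levels can be corrected from forward queries alone is a further question that we leave open.

\appendix

\section{Proof of Lemma \ref{lem:chain}}
\label{app:chain}

\begin{proof}
Decreasing $\alpha$ only strengthens the conclusion, so assume $c=\cos\alpha$.  Put $s=\sin\alpha$ and $t=\tan(\alpha/2)$.

We first reduce to the case of a rotation.  For $\xi\in\cH$ we can write $W^\dagger C\xi=c\xi-sT\xi$, where $T$ is an isometry from $\cH$ into $\cH^\perp$.  Let $R$ be the unitary with
\[
R\xi=c\xi+sT\xi,\qquad RT\xi=-s\xi+cT\xi,
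\]
acting as the identity on the complement of $\cH\oplus T\cH$.  (If $s=0$, take $T=0$ and $R=I$.)  The unitary $G=WR^\dagger$ acts as $C$ on $\cH$, so it commutes with $\Pi$.  Write $X=GX_0$ and $Y=Y_0G^\dagger$.  Then $X_0\approx_\kappa R$ and $Y_0\approx_\kappa R^\dagger$.

Let $G_{\rm o}$ apply $G$ on the odd sites and the identity elsewhere, and define $G_{\rm e}$ likewise for the even sites.  With $O_0=X_0\oplus Y_0\oplus\cdots$, we have $O=G_{\rm o}O_0G_{\rm e}^\dagger$ and $JG_{\rm o}=G_{\rm e}J$.  Hence $I-JO=G_{\rm e}(I-JO_0)G_{\rm e}^\dagger$ and $\Phi(X,Y)=C\,\Phi(X_0,Y_0)$.  We may therefore assume that $W=R$ and $C=I$.

Next we show that $\Phi$ is defined.  Let $\hat R=R\oplus R^\dagger\oplus R\oplus\cdots$.  Its Hermitian part lies between $cI$ and $I$, and $\|\hat R-\hat R^\dagger\|\le2s$.  Since $J$ is anti-Hermitian, $\hat R^\dagger-J$ has Hermitian part at least $cI$.  So $I-J\hat R=(\hat R^\dagger-J)\hat R$ has an inverse of norm at most $1/c$.  As $\|O-\hat R\|\le2\kappa/(1-\kappa)<c$, the operator $I-JO$ is invertible too.

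Fix $\xi\in\cH$, and let $x$ and $y$ solve
\[
x=E\xi+Jy,\qquad y=Ox .
\]
Then $\zeta:=E^\dagger y=\Phi(X,Y)\xi$.  Put $a=y+\hat Rx$ and $b=y-\hat Rx$, so that $\|b\|\le\kappa\|a\|$.  We prove two inequalities relating these vectors to $\zeta\pm\xi$.

For the first, we solve the ideal equations explicitly.  Given $\eta\in\cH$, write $(u,v)$ for $u\eta+vT\eta$, and define $x^*$ and $y^*$ site by site:
\begin{align*}
x_j^*&=t^{j-1}(1,-t),& y_j^*&=t^{j-1}(1,t)&&(j\text{ odd}),\\
x_j^*&=t^{j-1}(-t,1),& y_j^*&=t^{j-1}(t,1)&&(j\text{ even}).
\end{align*}
The identities $c+st=1$ and $s-ct=t$ give $y^*=\hat Rx^*$.  From $(Jy^*)_j=\Pi_{j-1}y^*_{j-1}-\Pi_jy^*_{j+1}$, where the first term is absent for $j=1$, we get $x^*=E\eta+Jy^*$.  Also $E^\dagger y^*=\eta$ and
\[
\|y^*\|^2=\frac{1+t^2}{1-t^2}\|\eta\|^2=\frac{\|\eta\|^2}c .
\]
Using $E^\dagger J=0$ and $J^\dagger J=I-EE^\dagger$, we find
\[
\langle y^*,b\rangle=\langle y^*,y\rangle-\langle x^*,x\rangle=\langle\eta,\zeta-\xi\rangle .
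\]
Taking $\eta=\zeta-\xi$ and applying Cauchy-Schwarz gives
\begin{equation}
c\|\zeta-\xi\|^2\le\|b\|^2\le\kappa^2\|a\|^2 .
\label{eq:first}
\end{equation}

For the second, note that $\Re\langle x,y\rangle=\Re\langle\xi,\zeta\rangle$ because $J$ is anti-Hermitian.  Since $2x=\hat R^\dagger(a-b)$ and $2y=a+b$,
\begin{align}
\|\zeta+\xi\|^2-\|\zeta-\xi\|^2&=\Re\langle a-b,\hat R(a+b)\rangle\nonumber\\
&\ge c\|a\|^2-\|b\|^2-2s\|a\|\|b\|\nonumber\\
&\ge(\mu-\kappa^2)\|a\|^2,
\label{eq:second}
\end{align}
where $\mu=c-2\kappa s$.  We have $\kappa^2\le c/2\le\mu\le c\le1$.  Multiplying \eqref{eq:second} by $\kappa^2$ and using \eqref{eq:first} gives
\[
\kappa^2\|\zeta+\xi\|^2\ge\bigl(\kappa^2+c(\mu-\kappa^2)\bigr)\|\zeta-\xi\|^2\ge\mu^2\|\zeta-\xi\|^2 .
\]
This says that $\Phi(X,Y)\approx_{\kappa/\mu}I$, as required.
\end{proof}

\section{Proof of Lemma \ref{lem:compile}}
\label{app:compile}

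\begin{proof}
Write $F(z)=\sum_mf_mz^m$, so that $f_0=0$ and $f_m=BO_U(JO_U)^{m-1}A$ for $m\ge1$.  Let $s_\ell=\sum_{m\le\ell}f_m$.  By the \emph{block} of a circuit we mean its matrix element between ancilla states $\ket0$.

We start with the algorithm of \cite{BJY}.  It works on $(\mathbb{C}^M\ot\cH)\oplus\cL$ and spreads the input uniformly over the $M$ public slots.  For each slot in turn it applies $O_U$ to $\cL$, and then $S$ to that slot and $\cL$.  On input $\xi$, slot $\ell\in\{0,\ldots,M-1\}$ ends up holding $M^{-1/2}s_\ell\,\xi$.  Undoing the spreading therefore gives a circuit with block
\[
H_M=\frac1M\sum_{\ell<M}s_\ell .
\]

Let $L=\lceil100/\rho\rceil$, let $q$ be a positive integer, and put $K=q(L-1)$ and $N=2K$.  Let $M$ be the sum of $q$ independent uniform elements of $\{0,\ldots,L-1\}$, and define
\[
H=\E_M\frac1K\sum_{\ell=M}^{M+K-1}s_\ell=\E_M\frac{(M+K)H_{M+K}-MH_M}K ,
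\]
where the last term is omitted if $M=0$.  This depends only on the coefficients $f_m$ with $m<N$.  The absolute values of the weights on the right sum to $1+2\,\E M/K=2$.  So the standard linear combination of these circuits has block $H/2$.  The circuits differ only in their number of slots, so they can share the same $N$ controlled uses of $O_U$ and $S$.

Now we show that $H$ is close to $F(1)$.  The function $g(z)=(F(1)-F(z))/(1-z)$ is holomorphic wherever $F$ is, and its coefficient of $z^\ell$ is $F(1)-s_\ell$.  With $u_L(z)=\frac1L\sum_{j=0}^{L-1}z^{-j}$, Cauchy's formula gives
\[
F(1)-H=\frac1{2\pi i}\oint_\Gamma g(z)\,u_K(z)\,u_L(z)^q\,\frac{dz}z .
\]
We take $\Gamma$ to be the boundary of the union of the overlapping discs $|z|\le1-1/L$ and $|z-1|\le\rho$.  On $\Gamma$ we have $1-1/L\le|z|\le2$ and $|z-1|\ge\rho$.  Hence $|z^{-j}|\le4$ for $0\le j\le L$, and
\[
\|g(z)\|\le\frac3{|z-1|},\qquad |u_K(z)|\le4^q,\qquad
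|u_L(z)|=\frac{|z|\,|1-z^{-L}|}{L|z-1|}\le\frac{\rho}{10|z-1|}\le\frac1{10}.
\]
The integrand therefore has norm at most $6(2/5)^q\rho/|z-1|^2$.  The integral of $|z-1|^{-2}$ over each of the two arcs of $\Gamma$ is $O(1/\rho)$.  So $\epsilon:=\|H-F(1)\|=O((2/5)^q)$.

One round of oblivious amplitude amplification \cite{BCCKS} turns a circuit with block $Z$ into one with block $3Z-4ZZ^\dagger Z$, using the circuit twice and its inverse once.  For $Z=H/2$, the new block is within $O(\epsilon)$ of the unitary $F(1)$.  The full output is then within $O(\sqrt\epsilon)$ of $\ket0F(1)\xi$.  Taking $q=O(\log(1/\delta))$ completes the proof.
\end{proof}

\section{Remaining Lemmas}
\label{app:misc}

\begin{proof}[Proof of Lemma \ref{lem:distance}]
For $k=1$ the statement holds because distinct Paulis are orthogonal.  Let $k\ge2$, and suppose that $C,C'\in\cC_k$ have $\theta(C,C')<2\theta_k$.  By \eqref{eq:down}, $\tau(C_pC'_p)>\cos2\theta_{k-1}\ge0$ for all $p$.  By induction $C_p$ and $C'_p$ are proportional, and since their overlap is positive they are equal.  So $C^\dagger C'$ commutes with every Pauli and is a scalar.

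For the example, let $V(\phi)=e^{i\phi\sigma_q}$.  Then $V(\pi/2)\in\cC_1$, and $V(\phi)_p$ is either $\sigma_p$ or $V(2\phi)\sigma_p$.  Each level is closed under right multiplication by Paulis, since this changes each $C_p$ only by a sign.  By induction, $V(\pi/2^k)\in\cC_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
For $|z|<1$ we have $F(z)\xi=By$, where $x=A\xi+Jy$ and $y=zO_Ux$.  Unitarity of $S$ gives $\|By\|^2+\|x\|^2=\|\xi\|^2+\|y\|^2$, so $\|F(z)\|\le1$.  Since $F(0)=0$, the Schwarz lemma gives $\|F(z)\|\le|z|$.  A direct sum of wirings is a wiring, and fixed unitaries can be absorbed into $A$ and $B$.

For substitution, let $S_1$ be a wiring on $\cM\oplus\cL_1$, and let $F$ have wiring $S_2$ on $\cL_1\oplus\cL_2$.  Define $S$ on $\cM\oplus\cL_2$ by
\[
A=A_2A_1,\qquad B=B_1B_2,\qquad J=J_2+A_2J_1B_2 .
\]
This is a composition of three unitary maps.  First, $v\mapsto(B_2v,J_2v)$ takes $\cL_2$ onto $\cL_1\oplus(A_2\cL_1)^\perp$.  Next, $S_1$ acts on $\cM\oplus\cL_1$.  Finally, $(w,v')\mapsto A_2w+v'$ takes $\cL_1\oplus(A_2\cL_1)^\perp$ back onto $\cL_2$.  So $S$ is a wiring.  The first map is one use of $S_2$.  To apply the last, move $w$ to a spare summand, apply $S_2^\dagger$ (which leaves the $\cL_1$ component zero), move $w$ back and apply $S_2$.

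To identify the resulting network, let $x=A\xi+Jy$ and $y=zO_Ux$.  Put $y_1=B_2y$ and $x_1=A_1\xi+J_1y_1$.  Then $x=A_2x_1+J_2y$, so $y_1=F(z)x_1$.  Hence $By=B_1y_1=S_1[F(z)]\xi$.

A product $F_2F_1$ is the substitution of $F_1\oplus F_2$ into the wiring $(\xi,y_1,y_2)\mapsto(y_2,\xi,y_1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld, J. Comput. Syst. Sci. \textbf{47}, 549 (1993).

\bibitem{AKKLR} N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn and D. Ron, IEEE Trans. Inform. Theory \textbf{51}, 4032 (2005).

\bibitem{GC} D. Gottesman and I. L. Chuang, Nature \textbf{402}, 390 (1999).

\bibitem{Low} R. A. Low, \emph{Learning and testing algorithms for the Clifford group}, Phys. Rev. A \textbf{80}, 052314 (2009), arXiv:0907.2833.

\bibitem{Chang} R. Chang, M. C. Caro, M. Larocca and M. West, \emph{Sample-optimal learning of stabilizer states} (2026), arXiv:2609.10974.

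\bibitem{Dutt} A. Dutt, D. Jacobs, J. Jeang, S. Mehraban and V. Podolskii, \emph{Learning Clifford-structured quantum unitaries and Hamiltonians} (2026), arXiv:2608.09912.

\bibitem{Marton} S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, \emph{Marton's conjecture in polynomial time} (2026), arXiv:2609.20771.

\bibitem{Wang} G. Wang, Phys. Rev. A \textbf{84}, 052328 (2011).

\bibitem{Hinsche} M. Hinsche, Z. Bao, P. van Dordrecht, J. Eisert, J. Bri\"et and J. Helsen, \emph{Clifford testing: algorithms and lower bounds}, preprint (2025).

\bibitem{Bao} Z. Bao, J. Bri\"et, D. Castro-Silva, P. van Dordrecht and J. Helsen, \emph{On Clifford hierarchy testing and near-extremizers of noncommutative uniformity norms} (2026), arXiv:2605.26983.

\bibitem{Das} S. Das, J. Sun, M. Hanks, B. Koczor and M. S. Kim, \emph{Purification and correction of quantum channels by commutation-derived quantum filters} (2024), arXiv:2407.20173.

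\bibitem{Dalzell} A. M. Dalzell et al., \emph{A distillation-teleportation protocol for fault-tolerant QRAM}, preprint (2025).

\bibitem{Lee} G. Lee, C. T. Hann, S. Puri, S. M. Girvin and L. Jiang, \emph{Error suppression for arbitrary-size black box quantum operations} (2022), arXiv:2210.10733.

\bibitem{Niwa} R. Niwa, S. Yoshida and M. Murao, \emph{Asymptotically optimal purification of noisy unitary channels in any dimension} (2026), arXiv:2608.26061.

\bibitem{dHJ} C. de Hart and S. Jeffery, \emph{Exact transducers from approximate unitaries with an application to the quantum Fourier transform} (2026), arXiv:2612.45088.

\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu, Quantum \textbf{8}, 1444 (2024).

\bibitem{BJ} A. Belovs and S. Jeffery, \emph{Space-efficient quantum error reduction without log factors} (2025), arXiv:2502.09249.

\bibitem{An} D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao, \emph{Transducer-based linear combination of unitaries: theory and applications} (2026), arXiv:2609.40073.

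\bibitem{QBF} A. Montanaro and T. J. Osborne, \emph{Quantum boolean functions} (2008), arXiv:0810.2435.

\bibitem{ARZ} S. Apers, J. Roland and Y. Zhang, \emph{Elfs, transducers and quantum walks} (2026), arXiv:2605.30013.

\bibitem{TW} E. Tang and J. Wright, \emph{Are controlled unitaries helpful?}, preprint (2025).

\bibitem{MdW} N. S. Mande and R. de Wolf, \emph{Tight bounds for quantum phase estimation and related problems} (2023), arXiv:2305.04908.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane} (Cambridge University Press, 1995), Section 4.3.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).

\bibitem{GKZ} P. Gopalan, A. R. Klivans and D. Zuckerman, in \emph{Proceedings of the 40th ACM Symposium on Theory of Computing} (2008), p. 265.

\bibitem{KLP} T. Kaufman, S. Lovett and E. Porat, IEEE Trans. Inform. Theory \textbf{58}, 2689 (2012).

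\bibitem{BCCKS} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, Phys. Rev. Lett. \textbf{114}, 090502 (2015).

\end{thebibliography}
\end{document}
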